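\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\QQ}{\mathbf{Q}}
\newcommand{\RR}{\mathbf{R}}
\newcommand{\pp}{\boldsymbol{p}}
\newcommand{\ttt}{\boldsymbol{\theta}}
\newcommand{\mce}{\mathcal{E}}
\newcommand{\mca}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\begin{center}
{\large\bf A Short Proof of the Identifiability of\\ Hierarchical Latent Attribute Models}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent{\it Abstract:}
Hierarchical latent attribute models explain binary responses by binary attributes that obey prerequisite relations. For the conjunctive (DINA) model, Gu and Xu found three conditions under which the ideal responses and all model parameters are identifiable when both the structural matrix and the hierarchy are unknown. This paper gives a short, self-contained proof of their theorem. If a competing model has $K$ attributes, then in any list of $K+1$ items, some item requires nothing beyond what its predecessors require. For a suitable list only one position can have this property, and it identifies two item parameters. One induction then identifies them all, with no need to reconstruct the competing structural matrix. When there is no hierarchy, an explicit rescaling shows that the conditions are also necessary.
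\end{quotation}

\section{Introduction}

Latent attribute models are used in cognitive diagnosis to infer which of $K$ skills a subject has mastered from the answers to $J$ test items. A binary $\QQ$-matrix records the skills that each item requires. In the DINA model (Junker and Sijtsma, 2001), an item has one success probability for subjects with all its required skills and a lower one for everyone else. A hierarchical latent attribute model (HLAM) adds prerequisite relations, which rule out some combinations of skills (Leighton et al., 2004). The identifiability problem asks whether the distribution of the answers determines these ingredients.

For the DINA model with a known $\QQ$ and no hierarchy, Xu and Zhang (2016) gave necessary conditions and sufficient conditions, and Gu and Xu (2019) closed the gap between them. The study of an unknown $\QQ$ began with Liu et al.\ (2013), and Gu and Xu (2021) found the exact conditions in that setting. Theorem 1 of Gu and Xu (2023), their main theorem, extends sufficiency to an arbitrary unknown hierarchy. More recently, Lin and Xu (2026) used Hasse diagrams to obtain conditions of a different form, which do not call for single-attribute items.

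The only proof of the hierarchical theorem that we know is the original one. It has six steps and three auxiliary lemmas, and it refers to Gu and Xu (2021) for one step and for necessity. Most of its effort goes into reconstructing the matrix $\bar\QQ$ of a competing model. One induction puts a block of $\bar\QQ$ in triangular form. A second induction, whose step has three parts, alternates between locating zeros of $\bar\QQ$ and identifying parameters. Further arguments treat the remaining rows and the remaining parameters.

This paper shows that the reconstruction can be skipped. We use only one fact about $\bar\QQ$: it has $K$ columns. Applying the pigeonhole principle to a list of $K+1$ items identifies one parameter for each of two adjacent items, and exchanging the two items identifies their other two parameters. The sufficiency proof thus consists of one short lemma and one induction. We prove necessity directly as well, and no earlier identifiability result is assumed. Remark~\ref{rmk-credit} lists the ideas taken from earlier work.

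Section~\ref{sec-setup} describes the model. Section~\ref{sec-main} states the theorem and explains the counting argument, Section~\ref{sec-nece} treats necessity, and Section~\ref{sec-disc} concludes. Complete proofs are in the Supplement, which follows the references.

\section{Model Setup}\label{sec-setup}

Write $[m]=\{1,\ldots,m\}$, with $[0]=\varnothing$, and let $I(\cdot)$ denote an indicator. We identify binary vectors of length $K$ with subsets of $[K]$. Thus an attribute pattern is a set $\beta\subseteq[K]$, and row $j$ of the $J\times K$ matrix $\QQ$ is the set $q_j$ of attributes that item $j$ requires. For a set $N$ of items, put $q(N)=\bigcup_{j\in N}q_j$. As in Gu and Xu (2021), the rows of the true $\QQ$ are taken to be nonempty; Remark~\ref{rmk-zero} in the Supplement removes this convention.

An attribute hierarchy $\mce$ is a directed acyclic graph on $[K]$. We write $k\to h$ when $k$ is a direct or indirect prerequisite of $h$. A pattern is \emph{permissible} if it contains all prerequisites of its elements, and $\mca(\mce)$ is the set of permissible patterns. A subject's pattern $\alpha$ is random with distribution $\pp=(p_\beta)$, where $p_\beta>0$ exactly for $\beta\in\mca(\mce)$.

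The ideal response matrix $\Gamma(\QQ,\mce)$ has entries $\Gamma_{j,\beta}=I(q_j\subseteq\beta)$ for $j\in[J]$ and $\beta\in\mca(\mce)$. Let $\xi_j=I(q_j\subseteq\alpha)$ be the subject's ideal response to item $j$. Given $\alpha$, the observed responses $\RR=(R_1,\ldots,R_J)$ are independent Bernoulli variables with means
\begin{equation}\label{eq-X}
X_j=\theta_j^-+(\theta_j^+-\theta_j^-)\,\xi_j,\qquad 0\le\theta_j^-<\theta_j^+\le1 .
\end{equation}

\section{Identifiability of Ideal Responses and Model Parameters: Sufficiency by Counting}\label{sec-main}

A \emph{competitor} is any DINA model $(\bar\QQ,\bar\ttt^+,\bar\ttt^-,\bar\pp)$ with $J$ items and $K$ attributes that gives $\RR$ the same distribution as the true model. All its quantities carry bars, and $\bar\theta_j^-<\bar\theta_j^+$ as in \eqref{eq-X}. Both $\bar\QQ$ and the support of $\bar\pp$ are arbitrary, so every alternative hierarchy is allowed.

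\begin{definition}\label{def-id}
The quantities $(\Gamma(\QQ,\mce),\ttt^+,\ttt^-,\pp)$ are \emph{jointly identifiable} if, for all values of the true parameters, every competitor satisfies
\begin{equation}\label{eq-id}
\bar\ttt^+=\ttt^+,\qquad \bar\ttt^-=\ttt^-,\qquad
\sum_{\gamma:\ \bar\Gamma_{\cdot,\gamma}=\Gamma_{\cdot,\beta}}\bar p_\gamma=p_\beta
\quad\text{for all }\beta\in\mca(\mce).
\end{equation}
\end{definition}

In words, the two models have the same item parameters and the same ideal response vectors, in the same proportions. The conditions for this involve two operations on $\QQ$.

\begin{definition}
The \emph{densified} matrix $\mathcal D^{\mce}(\QQ)$ is obtained by adding to each row all prerequisites of its elements. The \emph{sparsified} matrix $\mathcal S^{\mce}(\QQ)$ is obtained by removing them.
\end{definition}

\begin{theorem}[Gu and Xu, 2023, Theorem 1]\label{thm-main}
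In a DINA-based HLAM with any hierarchy $\mce$, the quantities $(\Gamma(\QQ,\mce),\ttt^+,\ttt^-,\pp)$ are jointly identifiable when the true $\QQ$ has the following properties.
\begin{enumerate}
\item[A.] Some $K$ rows form a matrix $\QQ^0$ with $\Gamma(\QQ^0,\mce)=\Gamma(I_K,\mce)$, where $I_K$ is the identity matrix. We place these rows first and write $\QQ^\star$ for the rest of $\QQ$.
\item[B.] Every column of $\mathcal S^{\mce}(\QQ)$ contains at least three ones.
\item[C.] The columns of $\mathcal D^{\mce}(\QQ^\star)$ are pairwise distinct.
\end{enumerate}
If $\mce=\varnothing$, so that all $2^K$ patterns have positive probability, the three conditions are also necessary.
\end{theorem}

\begin{remark}
If the competitor's patterns of positive probability have distinct ideal responses, each sum in \eqref{eq-id} has one nonzero term. The two models then agree up to the labels of their latent classes, which is how Gu and Xu phrase the conclusion. In general the sum cannot be avoided, as they observe in their Section 4.1; see also Gu and Xu (2020). For instance, if $1\to2$ and $\QQ$ is densified, a competitor may split $p_\varnothing$ between $\varnothing$ and $\{2\}$.
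\end{remark}

The proof rests on the following notion. A set $S$ of items \emph{covers} an item $m\notin S$ if $\bar q_m\subseteq\bar q(S)$. Covering always refers to the competitor. A union of subsets of $[K]$ can grow at most $K$ times, so
\begin{equation}\label{eq-pigeon}
\text{in any list of $K+1$ distinct items, some item is covered by its predecessors.}
\end{equation}
We apply this to the items $1,\ldots,K$ and one more item $j$ whose sparsified row contains attribute $k$. Items $k$ and $j$ are placed next to each other. The items $h\le K$ with $k\to h$ go after this pair, and all the others go before it. A sign argument shows that only the second member of the pair can be covered. This identifies $\theta^+$ for the second member and $\theta^-$ for the first.

\begin{example}
Take the design in Example 3 of Gu and Xu (2023), where $\mce=\{1\to2,\,1\to3\}$ and the densified rows $q_1,\ldots,q_8$ are
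\[
\{1\},\ \{1,2\},\ \{1,3\},\ \{1\},\ \{1\},\ \{1,2\},\ \{1,3\},\ \{1,2,3\}.
\]
For $k=3$, the list $(1,2,\mathbf 3,\mathbf 7)$ identifies $\theta_3^-$ and $\theta_7^+$, and the list $(1,2,\mathbf 7,\mathbf 3)$ identifies $\theta_7^-$ and $\theta_3^+$. The proof continues with $(1,3,\mathbf 2,\mathbf 6)$ for $k=2$ and $(\mathbf 1,\mathbf 4,2,3)$ for $k=1$, taking the bold pair in both orders. Items 8 and 5 are treated like items 7 and 4.
\end{example}

\begin{remark}\label{rmk-credit}
Several ingredients are inherited. The moment identity \eqref{eq-moment} is the $T$-matrix method of Liu et al.\ (2013) and Xu (2017), written with expectations. The first assertion of our Lemma~\ref{lem-cover} is Lemma 3 of Gu and Xu (2023), and we include its short proof. Using Condition C to order the attributes is also their idea, and our Case 1 corresponds to their first step. What is new is the list of $K+1$ items and the exchange of its middle pair, which replace the reconstruction of $\bar\QQ$ and the separate arguments for four groups of item parameters.
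\end{remark}

The argument uses the positivity of only $K+1$ proportions, so it proves slightly more.

\begin{proposition}\label{prop-support}
Under Conditions A--C, conclusion \eqref{eq-id} holds for every $\pp$ that vanishes outside $\mca(\mce)$ and is positive at $[K]$ and, for each $k$, at the largest permissible pattern lacking $k$.
\end{proposition}

\section{Identifiability without a Hierarchy: Necessity by Rescaling}\label{sec-nece}

The next proposition spells out the case $\mce=\varnothing$. Part (b) is the last assertion of Theorem~\ref{thm-main}.

\begin{proposition}\label{prop-nece}
Let $\mce=\varnothing$.
\begin{itemize}
\item[(a)] If Conditions A--C hold, every competitor coincides with $(\QQ,\ttt^+,\ttt^-,\pp)$ after a permutation of its attributes.
\item[(b)] If one of them fails, infinitely many values of $(\ttt^+,\ttt^-,\pp)$, each with all proportions positive, give the same distribution of $\RR$ under $\QQ$.
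\end{itemize}
\end{proposition}

Part (a) is due to Gu and Xu (2021). Part (b) is due to Xu and Zhang (2016) for Conditions A and B, and to Gu and Xu (2019) for Condition C. For Condition A we give the usual argument. For Conditions B and C we take independent attributes, a source of nonidentifiability noted by Gu and Xu (2021), and read explicit families of equivalent parameters from one product formula.

\section{Discussion}\label{sec-disc}

The proof gives each condition a specific job. Condition A supplies $K$ of the $K+1$ items in the list. Condition B supplies the extra item and leaves another one outside the list, where it can be used to select the subjects who have a given attribute. Condition C orders the attributes so that the items not requiring attribute $k$ together require all earlier attributes. The later attributes are handled by induction.

We have treated only the main theorem of Gu and Xu (2023), and not their results for a known $\QQ$ or for models with main effects. It would be interesting to see whether other lists of items yield weaker conditions for a nonempty hierarchy when $\QQ$ is unknown.

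\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Gu, Y. and Xu, G. (2019). The sufficient and necessary condition for the identifiability and estimability of the DINA model. \emph{Psychometrika} 84, 468--483.
\item Gu, Y. and Xu, G. (2020). Partial identifiability of restricted latent class models. \emph{Annals of Statistics} 48, 2082--2107.
\item Gu, Y. and Xu, G. (2021). Sufficient and necessary conditions for the identifiability of the $Q$-matrix. \emph{Statistica Sinica} 31, 449--472.
\item Gu, Y. and Xu, G. (2023). Identifiability of hierarchical latent attribute models. \emph{Statistica Sinica} 33, 2561--2591. We follow the numbering of arXiv:1906.07869.
\item Junker, B. W. and Sijtsma, K. (2001). Cognitive assessment models with few assumptions, and connections with nonparametric item response theory. \emph{Applied Psychological Measurement} 25, 258--272.
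\item Leighton, J. P., Gierl, M. J., and Hunka, S. M. (2004). The attribute hierarchy method for cognitive assessment: A variation on Tatsuoka's rule-space approach. \emph{Journal of Educational Measurement} 41, 205--237.
\item Lin, M. and Xu, G. (2026). Characterizing identifiability in Boolean factor models. arXiv:2610.02682.
\item Liu, J., Xu, G., and Ying, Z. (2013). Theory of self-learning $Q$-matrix. \emph{Bernoulli} 19, 1790--1817.
\item Xu, G. (2017). Identifiability of restricted latent class models with binary responses. \emph{Annals of Statistics} 45, 675--707.
\item Xu, G. and Zhang, S. (2016). Identifiability of diagnostic classification models. \emph{Psychometrika} 81, 625--649.
\end{list}

\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}{\large\bf Supplement}\end{center}

Section~\ref{pf-main} proves the sufficiency part of Theorem~\ref{thm-main}. Section~\ref{pf-props} proves the two propositions, and with them the necessity part.

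\section{Proof of Theorem \ref{thm-main}}\label{pf-main}

We begin by restating the conditions. Densifying $\QQ$ changes neither $\Gamma(\QQ,\mce)$ nor Conditions A--C, so assume that every $q_j$ is permissible. For $k\in[K]$, define
\[
D_k=\{h:k\to h\},\qquad M_k=[K]\setminus(\{k\}\cup D_k),\qquad N_k=\{j>K:k\notin q_j\}.
\]
Then $M_k$ is the largest permissible pattern lacking $k$. Say that item $j$ \emph{measures} $k$ if its sparsified row contains $k$, that is, if $q_j\setminus M_k=\{k\}$. Every item measures some attribute. By Condition A, an item $k\le K$ measures only attribute $k$, and $\xi_k=I(k\in\alpha)$. We therefore regard subsets of $[K]$ also as sets of items. By Condition B, every attribute is measured by at least two items $j>K$.

Relabel the attributes, together with the first $K$ items, so that $|N_1|\le\cdots\le|N_K|$. These sets are distinct by Condition C. For $h<k$ we thus have $N_k\not\subseteq N_h$, so some item of $N_k$ requires $h$. Since $q(N_k)$ is permissible and lacks $k$,
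\begin{equation}\label{eq-order}
[k-1]\subseteq q(N_k)\subseteq M_k .
\end{equation}

Now fix a competitor. If a polynomial $f$ has degree at most one in each variable, conditional independence gives
\begin{equation}\label{eq-moment}
\E f(X_1,\ldots,X_J)=\E f(\RR)=\E f(\bar X_1,\ldots,\bar X_J).
\end{equation}
In particular $\theta_i^+>\E X_i=\E\bar X_i\ge\bar\theta_i^-$ for every item $i$. The first inequality is strict because $\xi_i=0$ when $\alpha=M_k$ with $k\in q_i$. Hence the variable $Y_i=X_i-\bar\theta_i^-$, a function of the true pattern $\alpha$, satisfies
\begin{equation}\label{eq-Y}
Y_i=\theta_i^+-\bar\theta_i^->0\ \text{ if }\xi_i=1,\qquad
Y_i=\theta_i^--\bar\theta_i^-\ \text{ if }\xi_i=0 .
\end{equation}
Write $Y_S=\prod_{i\in S}Y_i$ and $\xi_N=\prod_{i\in N}\xi_i=I(q(N)\subseteq\alpha)$. Empty products equal one.

\begin{lemma}\label{lem-cover}
Suppose that $S$ covers $m$ and that $S\cup\{m\}\subseteq[K]\cup\{j\}$ for some item $j>K$. Then $\bar\theta_m^+=\theta_m^+$, and for every set $N$ of items disjoint from $S\cup\{m\}$,
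\begin{equation}\label{eq-zero}
\E\big[Y_S\,\xi_N\,(1-\xi_m)\big]=0 .
\end{equation}
\end{lemma}

\begin{proof}
Consider
\[
f(x)=(\bar\theta_m^+-x_m)\prod_{i\in S}(x_i-\bar\theta_i^-)\prod_{i\in N}\frac{x_i-\theta_i^-}{\theta_i^+-\theta_i^-}.
\]
Since $S$ covers $m$, either $\bar\xi_m=1$ or $\bar\xi_i=0$ for some $i\in S$. So $f(\bar X_1,\ldots,\bar X_J)$ is identically zero, and \eqref{eq-moment} gives
\begin{equation}\label{eq-raw}
\E\big[Y_S\,\xi_N\,(\bar\theta_m^+-X_m)\big]=0 .
\end{equation}
First take $N=\{i>K:i\ne j\}$. Condition B gives $q(N)=[K]$, so only $\alpha=[K]$ contributes. There $Y_S>0$ and $X_m=\theta_m^+$, whence $\bar\theta_m^+=\theta_m^+$. Now $\bar\theta_m^+-X_m=(\theta_m^+-\theta_m^-)(1-\xi_m)$, and \eqref{eq-raw} for general $N$ becomes \eqref{eq-zero}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm-main}}]
\textbf{Step 1: the item parameters.}
We show, for $k=K,K-1,\ldots,1$, that $\bar\theta_i^\pm=\theta_i^\pm$ for every item $i$ that measures $k$. Fix $k$. By the induction hypothesis and \eqref{eq-Y},
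\begin{equation}\label{eq-ind}
Y_h=(\theta_h^+-\theta_h^-)\,I(h\in\alpha)\qquad\text{for }k<h\le K,
\end{equation}
which is vacuous when $k=K$. It follows that, for a constant $c>0$,
\begin{equation}\label{eq-select}
Y_{M_k}\,\xi_{N_k}=c\,I(M_k\subseteq\alpha).
\end{equation}
Indeed, suppose that $\alpha$ lacks some $h\in M_k$. If $h<k$ then $\xi_{N_k}=0$ by \eqref{eq-order}, and if $h>k$ then $Y_h=0$ by \eqref{eq-ind}. If instead $M_k\subseteq\alpha$, then $\xi_{N_k}=1$ by \eqref{eq-order} and $Y_{M_k}$ is a positive constant by \eqref{eq-Y}.

Let $j>K$ be any item that measures $k$, and let $j'>K$ be another one. Let $(a,b)$ be either $(k,j)$ or $(j,k)$. List the $K+1$ items of $[K]\cup\{j\}$ as
\[
M_k\text{ in increasing order},\qquad a,\qquad b,\qquad D_k\text{ in increasing order}.
\]
By \eqref{eq-pigeon}, some item $m$ is covered by the set $S$ of its predecessors. We apply \eqref{eq-zero}, choosing $N$ disjoint from $S\cup\{m\}$ according to the position of $m$.

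\smallskip
\emph{Case 1: $m\in M_k$.} Here $S\subseteq[m-1]$; take $N=N_m$. If $\xi_N=1$, then $S\subseteq\alpha$ by \eqref{eq-order}, so $Y_S>0$. The integrand in \eqref{eq-zero} is therefore nonnegative. It is positive at $\alpha=M_m$, where $\xi_N=1$ and $\xi_m=0$. This is a contradiction.

\smallskip
\emph{Case 2: $m\in D_k$.} Take $N=N_k\cup\{j'\}$. Since $j'$ measures $k$, \eqref{eq-select} turns the integrand into
\[
c\,I(M_k\cup\{k\}\subseteq\alpha)\;Y_aY_b\;Y_{S\cap D_k}\;(1-\xi_m).
\]
Where the indicator is one, $\xi_a=\xi_b=1$, so $Y_aY_b>0$. All elements of $D_k$ exceed $k$ by \eqref{eq-order}, so $Y_{S\cap D_k}\ge0$ by \eqref{eq-ind}. The integrand is again nonnegative. The pattern $M_m$ lacks $m$, contains $M_k\cup\{k\}$ because $k\to m$, and contains $S\cap D_k\subseteq[m-1]$ by \eqref{eq-order}. So the integrand is positive at $\alpha=M_m$, a contradiction.

\smallskip
\emph{Case 3: $m\in\{a,b\}$.} Take $N=N_k$. Since $m$ measures $k$, the only permissible pattern with $M_k\subseteq\alpha$ and $\xi_m=0$ is $M_k$ itself. By \eqref{eq-zero} and \eqref{eq-select}, the product $Y_{S\setminus M_k}$ vanishes at $\alpha=M_k$. For $m=a$ this product is empty, so $m=b$ and the product is $Y_a=\theta_a^--\bar\theta_a^-$.

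\smallskip
Thus $\bar\theta_a^-=\theta_a^-$, and Lemma~\ref{lem-cover} with $m=b$ gives $\bar\theta_b^+=\theta_b^+$. The two choices of $(a,b)$ yield all four parameters of items $k$ and $j$. As $j$ was arbitrary, the induction is complete, and $\bar\ttt^\pm=\ttt^\pm$.

\medskip
\noindent\textbf{Step 2: the ideal responses and their proportions.}
Apply \eqref{eq-moment} to $f(x)=\prod_{i\in N}(x_i-\theta_i^-)/(\theta_i^+-\theta_i^-)$. By Step 1 this gives $\E\xi_N=\E\bar\xi_N$ for all $N\subseteq[J]$. By inclusion--exclusion, $(\xi_1,\ldots,\xi_J)$ and $(\bar\xi_1,\ldots,\bar\xi_J)$ have the same distribution. Since $\xi_1,\ldots,\xi_K$ determine $\alpha$, this distribution gives mass $p_\beta$ to the column $\Gamma_{\cdot,\beta}$, which proves \eqref{eq-id}.

Necessity for $\mce=\varnothing$ is Proposition~\ref{prop-nece}(b), proved below.
\end{proof}

\begin{remark}\label{rmk-zero}
Suppose that the true $\QQ$ also has empty rows. For such an item $i$ we have $\xi_i=1$, and $\theta_i^-$ is not a parameter of the model. Run Step 1 without these items. It shows that only $b$ is covered by its predecessors. Taking $b=j$, each of the items $1,\ldots,K$ adds a new attribute of the competitor, so $\bar q([K])=[K]$. Hence $[K]$ covers $i$, and the proof of Lemma~\ref{lem-cover} gives $\bar\theta_i^+=\theta_i^+=\E R_i$. This forces $\bar\xi_i=1$ almost surely, so the theorem extends to these items.
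\end{remark}

\section{Proofs of Propositions \ref{prop-support}--\ref{prop-nece}}\label{pf-props}

\begin{proof}[Proof of Proposition \ref{prop-support}]
Section~\ref{pf-main} uses $p_\beta>0$ only for $\beta\in\{[K],M_1,\ldots,M_K\}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-nece}]
\textbf{Part (a).} By Step 2, $(\bar\xi_1,\ldots,\bar\xi_K)$ takes all $2^K$ values. So $\gamma\mapsto(I(\bar q_k\subseteq\gamma))_{k\le K}$ is a bijection from the subsets of $[K]$ to $\{0,1\}^K$. Each of $\bar q_1,\ldots,\bar q_K$ is then contained in exactly half of the subsets, so it is a singleton, and these singletons are distinct. Relabel the competitor's attributes so that $\bar q_k=\{k\}$. In both models the first $K$ ideal responses now record the pattern itself. Step 2 gives $\bar\pp=\pp$ and $I(\bar q_j\subseteq\beta)=I(q_j\subseteq\beta)$ for all $j$ and $\beta$, so $\bar\QQ=\QQ$.

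\medskip
\noindent\textbf{Part (b).} If Condition A fails, some $\{k\}$ is not a row of $\QQ$. The patterns $\varnothing$ and $\{k\}$ then have the same ideal responses, and mass can be moved between them.

Suppose that Condition A holds. Choose item parameters in $(0,1)$ and put $d_i=\theta_i^+-\theta_i^-$. Let the attributes be independent, with attribute $k$ present with probability $\pi_k\in(0,1)$. For $S\subseteq[K]$ and $N\subseteq[J]\setminus[K]$,
\begin{equation}\label{eq-product}
\begin{split}
&\E\Big[\prod_{\ell\in S}(\theta_\ell^+-R_\ell)\prod_{j\in N}(R_j-\theta_j^-)\Big]\\
&\qquad=I\big(S\cap q(N)=\varnothing\big)\Big(\prod_{\ell\in S}d_\ell(1-\pi_\ell)\Big)\Big(\prod_{j\in N}d_j\prod_{\ell\in q(N)}\pi_\ell\Big).
\end{split}
\end{equation}
Hold $\theta_\ell^+$ for $\ell\le K$ and $\theta_j^-$ for $j>K$ fixed. The $2^J$ products on the left form a basis of the functions of $\RR$, so their expectations determine its distribution. If Condition B or C fails, one of the following changes is available, with $t$ close to $1$.
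\begin{itemize}
\item If no item $j>K$ requires $k$, replace $\pi_k$ by $t\pi_k$.
\item If exactly one item $j>K$ requires $k$, replace $(\pi_k,d_j)$ by $(t\pi_k,\,d_j/t)$.
\item If columns $k\ne h$ of $\QQ^\star$ are equal, replace $(\pi_k,\pi_h)$ by $(t\pi_k,\,\pi_h/t)$.
\end{itemize}
Each change preserves the last factor of \eqref{eq-product} for every $N$. Then adjust $d_1,\ldots,d_K$ so that every $d_\ell(1-\pi_\ell)$ keeps its value. For $t$ close to $1$ the parameters remain valid and all proportions remain positive. The distribution of $\RR$ does not depend on $t$, whereas $\theta_k^-=\theta_k^+-d_k$ is strictly decreasing in $t$.
\end{proof}

\end{document}
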